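# Characterizing the Gaussian families in which expectation propagation has a unique fixed point

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehaene and Barthelmé [5] conjectured that expectation propagation (EP) has a single fixed point when all factors of the target are log-concave. EP can be run with any family of Gaussians whose precision matrices range over a linear space. We determine exactly which of these families satisfy the conjecture for models with a Gaussian prior: those that are closed under averaging of covariances. In particular, (a) every other family, including the tree-structured, banded and Toeplitz families, admits a smooth, strongly log-concave model with several fixed points; (b) in a closed family, the fixed point exists and is the unique minimizer of the free energy; (c) the same characterization holds for power EP at every power in $(0,1]$, but not for its limit, variational inference.

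## 1 Introduction

In Bayesian learning, a prior $p_0$ on a parameter $x\in\mathbb R^d$ is combined with factors $f_1,\dots,f_n$, called *sites*, to form the posterior
$$p(x)\propto p_0(x)\prod_{a=1}^n f_a(x).$$
The moments of $p$ are rarely available in closed form, so one looks for a tractable approximation $q$.

Expectation propagation [15] replaces each site $f_a$ by an exponential-family factor $\tilde f_a$ and sets $q\propto p_0\prod_a\tilde f_a$. It then adjusts the $\tilde f_a$ until restoring any one true site leaves the expected sufficient statistics $T$ unchanged:
$$\mathbb E_{r_a}T=\mathbb E_qT,\qquad r_a\propto q\,f_a/\tilde f_a,\qquad a=1,\dots,n. \tag{1}$$

For "the EP approximation" to be well defined, these equations must have a single solution. They can have several when $p$ is multimodal. Log-concave sites, which arise in probit and logistic regression and with Laplace priors, rule out multimodality, and uniqueness has been conjectured for them [5].

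However, (1) also depends on the approximating family. A full Gaussian has order $d^2$ parameters, and a diagonal one ignores all correlations. Between the two lie families whose precision matrix is block diagonal, banded, supported on a tree, or subject to other linear constraints. For each of them, matching the moments of a single distribution is a strictly convex problem, so nothing in one EP update suggests that they should behave differently.

We show that they do, and we give the exact dividing line. It depends only on whether an average of covariance matrices from the family is again a covariance matrix from the family. For example, the fixed point is always unique for diagonal and for full Gaussians on $\mathbb R^3$, but not for Gaussian Markov chains on $\mathbb R^3$.

### 1.1 Related work

Minka introduced EP and its energy function [15], and later power EP [16]. Structured approximations were developed in [17, 18]. Log-concavity is known to keep the usual Gaussian updates well defined [20, 10], and double-loop algorithms converge to stationary points of the energy [18, 21]. Dehaene and Barthelmé bound the error of every fixed point for strongly log-concave sites [5] and locate fixed points in the large-data limit [6]. Their conjecture [5, §1.4] concerns unconstrained Gaussians. None of these works determines the number of fixed points of a log-concave model.

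Gaussian variational inference with a log-concave target is convex in the mean and a Cholesky factor of the covariance [3]. For a Gaussian target and a constrained precision, its objective has the form of the likelihood of a linear covariance model, which can be multimodal [7]. The families in our characterization are classical: Jensen [11] showed that Gaussian models linear in both covariance and precision correspond to Jordan algebras.

Our variance inequality extends the one behind the Gaussian B-theorem [4] to nonsymmetric matrices. Its proof uses the $L^2$ method of [4] and Fathi's Stein kernel [9], whose boundedness rests on an estimate of Klartag [12]. Letwin [14] combined the same kernel with a linear change of variables to bound the variance of quadratic forms of isotropic log-concave vectors. Our converse uses two further classical ideas: bifurcation for gradient systems [13], and rescaling a convex cone at a boundary point [2].

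### 1.2 Contributions

We characterize uniqueness over all linear spaces of precision matrices, all dimensions, and all powers $\alpha\in(0,1]$.

- If a family is not closed under averaging of covariances, some smooth, strongly log-concave model has several fixed points. This direction is the main part of the paper.
- If it is closed, every log-concave model has exactly one fixed point. The sites may be multivariate and nonsmooth. The resulting evidence estimate is nondecreasing in $\alpha$.
- Among Gaussian graphical models, only disjoint unions of cliques guarantee uniqueness. A chain on $d$ variables can have $2^{\lfloor d/3\rfloor}$ or more fixed points.

All proofs are in Appendix A.

## 2 Background on expectation propagation

We first fix notation and state the results that we use from elsewhere. We write $|\cdot|$ for the Euclidean and Frobenius norms.

### 2.1 Families and fixed points

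A *precision space* is a linear space $\mathcal L$ of symmetric $d\times d$ matrices whose set $\mathcal L_{++}$ of positive definite elements is nonempty. For $\theta=(h,K)\in\mathbb R^d\times\mathcal L$, let
$$e_\theta(x)=\exp\big(h^\top x-\tfrac12x^\top Kx\big).$$
We call $\theta$ *proper* if $K\succ0$, and then write $q_\theta$ for the Gaussian density proportional to $e_\theta$.

The *moments* of a distribution are its expectations of $x$ and of $-\frac12x^\top Bx$ for $B\in\mathcal L$. They are smooth coordinates on the family $\{q_\theta\}$. In these coordinates, the negative entropy $-H(q_\theta)$ has gradient $\theta$ [22].

A *log-concave model* consists of a prior $q_{\theta_0}$ and log-concave sites $f_1,\dots,f_n:\mathbb R^d\to[0,\infty)$ whose product is positive on a nonempty open set.

**Definition 2.1.** Let $\alpha\in(0,1]$. Site parameters $\lambda_1,\dots,\lambda_n\in\mathbb R^d\times\mathcal L$ form a *fixed point* if $\theta=\theta_0+\sum_a\lambda_a$ and all *cavities* $c_a=\theta-\alpha\lambda_a$ are proper, and each $r_a\propto f_a^\alpha e_{c_a}$ has the same moments as $q_\theta$.

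Ordinary EP is the case $\alpha=1$.

An invertible linear change of variables replaces $\mathcal L$ by a *copy* $g^\top\mathcal Lg$ and maps models and fixed points bijectively. A copy is *normalized* if it contains $I$. For a normalized space, $\Pi$ denotes the orthogonal projection onto it.

### 2.2 Properties of log-concave vectors

For $C\succ0$, a random vector is *$C$-log-concave* if its density is $e^{-x^\top Cx/2}$ times a log-concave function.

**Proposition 2.1 (Smoothing).** Let $0\prec C\preceq I$, let $X$ be $C$-log-concave, and let $Z\sim\mathcal N(0,I)$ be independent of $X$. Then $\sqrt s\,X+\sqrt{1-s}\,Z$ is $C$-log-concave for $s\in[0,1]$.

This is Prékopa's theorem on marginals [19], applied after a rotation of the pair $(x,z)$, which preserves $x^\top Cx+z^\top Cz$.

In the next two statements, $X$ is centered with density $e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq I$.

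**Proposition 2.2 ([9, Cor. 2.4]).** There is a symmetric matrix field $\tau$ with $0\preceq\tau\preceq I$ such that
$$\mathbb E[X^\top v(X)]=\mathbb E\operatorname{tr}\big(\tau(X)Dv(X)\big)$$
for every smooth vector field $v$ such that $v(X)$ and $Dv(X)$ are square integrable. In particular, $\mathbb E\tau(X)=\operatorname{Cov}X$.

**Proposition 2.3 ([4]).** For any $M\succ0$, the functions $\nabla V^\top M\nabla u-\operatorname{div}(M\nabla u)$, with $u\in C_c^\infty$, are dense among the mean-zero functions in $L^2(e^{-V})$.

The statement for general $M$ follows from the case $M=I$ by a linear change of variables.

## 3 Uniqueness of the fixed point

Centered Gaussians can be averaged through their covariances or through their precisions. In the terminology of [1], these are the primal and dual averages for the KL divergence. Our families are closed under the second operation by definition, but need not be closed under the first.

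**Definition 3.1.** A precision space $\mathcal L$ is *doubly closed* if $\{K^{-1}:K\in\mathcal L_{++}\}$ is convex.

This property is shared by all copies of $\mathcal L$, and it is easy to test.

**Proposition 3.1 (cf. [11]).** A normalized space $\mathcal L$ is doubly closed if and only if $B^2\in\mathcal L$ for all $B\in\mathcal L$. In that case, $\mathcal L$ is closed under spectral functions and under the product $BCB'+B'CB$, and $\Pi$ preserves positive semidefiniteness.

**Example 1.** The spaces of full, block-diagonal, diagonal, scalar and circulant symmetric matrices are doubly closed.

**Example 2.** For $d\ge3$, the spaces of tridiagonal, arrowhead and Toeplitz symmetric matrices are not doubly closed.

### 3.1 General statement

**Theorem 3.2.** Fix a precision space $\mathcal L$ and a power $\alpha\in(0,1]$. The following are equivalent.

1. $\mathcal L$ is doubly closed.
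2. Every log-concave model has exactly one fixed point.
3. For every model with a centered prior and smooth, even, strongly log-concave sites, at most one Gaussian arises from a fixed point.

Clearly (2) implies (3). Section 4 shows that (1) implies (2), and Section 5 shows that (3) implies (1).

**Remark 1.** When $\alpha=1$, one strongly log-concave site can replace the prior for the purpose of uniqueness. Moving a small Gaussian factor from that site into a prior preserves $q$ and every $r_a$, and keeps the cavities proper. The theorem therefore covers the strongly log-concave setting of [5].

### 3.2 Consequences for structured approximations

For a graph $G$ on $\{1,\dots,d\}$, let $\mathcal L_G$ consist of the symmetric matrices supported on the diagonal and the edges of $G$.

**Corollary 3.3.** Uniqueness holds for all log-concave models over $\mathcal L_G$ if and only if $G$ is a disjoint union of cliques. If $G$ is a path, some log-concave model has at least $2^{\lfloor d/3\rfloor}$ fixed points.

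For ordinary EP, existence singles out the same families.

**Proposition 3.4.** If $\alpha=1$ and $\mathcal L$ is not doubly closed, some model with two Gaussian sites has no fixed point with proper cavities.

**Remark 2.** The theorem does not extend to variational inference, the formal limit $\alpha\to0$. If $G$ is a star with center 1, the family consists of the laws of $m+LZ$, where $L$ has a positive diagonal and is otherwise supported on its first column. The objective $\mathrm{KL}(q\|p)$ is strictly convex in $(m,L)$ [3], so it has at most one stationary point. Yet for $d\ge3$, every positive power admits a model with several fixed points.

## 4 Doubly closed families

### 4.1 A variance inequality

**Lemma 4.1.** Let $X$ be centered and $C$-log-concave. For every vector $b$ and every square matrix $A$,
$$\operatorname{Var}\big(X^\top C(b+AX)\big)\le b^\top Cb+2\,\mathbb E\big[(AX)^\top C(AX)\big].$$

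When $CA$ is symmetric, this follows from the argument of [4]. We need the general case because a cavity precision need not commute with the covariance of $q$. Taking $A=0$ gives the Brascamp–Lieb bound $\operatorname{Cov}X\preceq C^{-1}$.

### 4.2 Convexity of the free energy

For $q$ in the family, write the EP free energy [15, 18] as
$$\mathcal F_\alpha(q)=\mathrm{KL}(q\|q_{\theta_0})+\frac1\alpha\sum_a\big(S_a(q)+H(q)\big), \tag{2}$$
where
$$S_a(q)=\sup_{c\text{ proper}}\Big\{\mathbb E_q\log e_c-\log\int f_a^\alpha e_c\Big\}.$$

In moment coordinates, $S_a$ is convex but $H$ is concave. We remove this conflict by interpolating geometrically. Define $q_t=\mathcal N(m_t,\Sigma_t)$ by
$$m_t=(1-t)m_0+tm_1,\qquad \Sigma_t=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^t\Sigma_0^{1/2}. \tag{3}$$
The entropy is affine in $t$. If $\mathcal L$ is normalized and doubly closed, its covariances are exactly $\mathcal L_{++}$, and the path stays in the family by Proposition 3.1.

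**Proposition 4.2.** Let $\mathcal L$ be normalized and doubly closed. Each $S_a$ is convex along (3). Where it is finite, $\mathcal F_\alpha$ is strictly convex along every nonconstant path (3).

**Proposition 4.3.** If $\mathcal L$ is doubly closed, every log-concave model has exactly one fixed point. Its Gaussian is the unique minimizer of $\mathcal F_\alpha$.

The usual power EP estimate $\log Z_\alpha$ of the log evidence is the value of $-\mathcal F_\alpha$ at the fixed point. Since this value is a global optimum, we can compare different powers.

**Corollary 4.4.** If $\mathcal L$ is doubly closed, $\log Z_\alpha$ is nondecreasing on $(0,1]$ and is at least the best variational lower bound in the family.

## 5 Families that are not doubly closed

For the converse, we look for a fixed point at which the energy has a direction of negative curvature. We construct it backwards, choosing the distributions $r_a$ first and deriving the sites from them.

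### 5.1 Unstable fixed points

**Definition 5.1.** A *witness* for a normalized space $\mathcal L$ consists of finitely many random vectors $X_a$ with even densities, matrices $D_a\in\mathcal L$, and a direction $\Delta\in\mathcal L$, such that:

- **(W1)** $D_a\succeq0$ and $\sum_aD_a\prec\alpha I$.
- **(W2)** $X_a$ is $(I-D_a)$-log-concave and $\Pi\operatorname{Cov}X_a=I$.
- **(W3)** With $J(X)=\sup_{B\in\mathcal L}\{\operatorname{tr}(B\Delta)-\frac14\operatorname{Var}(X^\top BX)\}$,
$$\mathcal H:=\tfrac12|\Delta|^2+\frac1\alpha\sum_a\big(J(X_a)-\tfrac12|\Delta|^2\big)<0.$$

A precision space is *stable* if none of its normalized copies has a witness.

Conditions (W1) and (W2) describe a fixed point with $q=\mathcal N(0,I)$ and cavity precisions $I-D_a$. The quantity $\mathcal H$ is the second derivative of the energy in direction $\Delta$.

**Lemma 5.1.** If $\mathcal L$ has a witness, then statement (3) of Theorem 3.2 fails.

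### 5.2 Two sources of instability

Many weak Gaussian sites have a combined effect that is easy to compute.

**Lemma 5.2.** Let a possibly empty collection $(X_a,D_a)$ satisfy (W1) and (W2), and let $\Delta\in\mathcal L$. Suppose that $A\succeq0$, $\Pi A\succeq0$, and
$$\sum_aD_a+\alpha\,\Pi A\prec\alpha I,\qquad \mathcal H+\operatorname{tr}\big((A-\Pi A)\Delta^2\big)<0.$$
Then $\mathcal L$ has a witness.

By a *kernel* of $\mathcal L$ we mean the null space of a nonzero, singular, positive semidefinite element of $\mathcal L$. The first source of instability uses only Gaussian sites.

**Lemma 5.3.** Let $\mathcal L$ be normalized. If some $A\succeq0$ with $\Pi A=I$ vanishes on a kernel of $\mathcal L$, then $\mathcal L$ is not stable.

The second adds two Laplace-type sites in slightly different directions.

**Lemma 5.4.** Let $W,N\in\mathbb R^{d\times k}$ have orthonormal columns, with $W^\top N=0$. Suppose that a normalized space $\mathcal L$ contains $E=WW^\top$ and $\Delta=NW^\top+WN^\top$. If some $A\succeq0$ satisfies $\Pi A=I-E$ and $AW=AN=0$, then $\mathcal L$ has a witness.

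**Example 3.** For the path $1-2-3$, take $W=(0,1,0)^\top$, $N=(1,0,1)^\top/\sqrt2$, and $x^\top Ax=(x_1-x_3)^2$. The Gaussian sites tie $x_1$ to $x_3$, a dependence that the family can represent only through $x_2$. They are indifferent to adding the same multiple of $x_2$ to both endpoints. The Laplace-type sites then make it favorable to do so, with either sign.

### 5.3 From stability to closure

A general space need not display either configuration directly. We expose them by rescaling the space near a singular matrix and passing to a limit.

Suppose $\dim\mathcal L\ge2$, so that kernels exist. The *order* of a kernel is the dimension of the space of restrictions to it of the matrices in $\mathcal L$. Let $k$ be the smallest dimension of a kernel, and let $\nu$ be the largest order among kernels of dimension $k$. A kernel attaining both values is *extremal*. The numbers $k$ and $\nu$ are the same for all copies.

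**Lemma 5.5.** Let the precision space $\mathcal L_0$ be a limit of copies of $\mathcal L$, in the sense that the orthogonal projections converge.

1. If $\mathcal L$ is stable, so is $\mathcal L_0$.
2. Every kernel of $\mathcal L_0$ has dimension at least $k$, and those of dimension $k$ have order at most $\nu$.

Rescaling at an extremal kernel shows that the two constructions above suffice in all cases.

**Proposition 5.6.** Every stable precision space is doubly closed.

Together with Lemma 5.1 and Proposition 4.3, this proves Theorem 3.2.

## 6 Conclusion

Log-concavity makes the EP approximation unique exactly when the Gaussian family is closed under averaging of covariances. In these families, the free energy is convex along geometric interpolations. Every other family, including every tree on three or more vertices, admits a log-concave model with several fixed points.

Our results concern solutions of the EP equations with proper cavities. They do not say whether a particular update schedule converges, or which fixed points attract it. The corresponding classification for variational inference is different, by Remark 2, and we leave it open.

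## A Proofs

### A.1 Uniqueness of the fixed point

**Proposition 3.1** (closure under squares).

*Proof.* The covariances form an embedded manifold with tangent space $\mathcal L$ at $I$. If this manifold is convex, it contains the segment from $I$ to each of its points, so it lies in $\mathcal L$. Differentiating $(I-tB)^{-1}\in\mathcal L$ twice gives $B^2\in\mathcal L$.

Conversely, suppose $\mathcal L$ is closed under squares. By polarization it is closed under $B\circ C=(BC+CB)/2$. It is therefore closed under polynomials, and by interpolation under all spectral functions. In particular, its covariances form the convex set $\mathcal L_{++}$.

The identity $BCB=2B\circ(B\circ C)-B^2\circ C$ and its polarization give the triple product. Finally, if $A\succeq0$, the negative part $Y\succeq0$ of $\Pi A$ lies in $\mathcal L$. Hence $0\le\operatorname{tr}(AY)=\operatorname{tr}((\Pi A)Y)=-|Y|^2$, and $Y=0$. ∎

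**Corollary 3.3** (graphical models).

*Proof.* For a disjoint union of cliques, $\mathcal L_G$ is closed under squares. Any other graph contains an induced path $i-j-l$. The square of the adjacency matrix of these two edges has a nonzero $(i,l)$ entry, so it is not in $\mathcal L_G$. Now apply Theorem 3.2.

On a long path, place independent copies of a three-variable model with two fixed points on $\lfloor d/3\rfloor$ consecutive blocks. Give the remaining variables independent Gaussian priors. Choose either fixed point in each block. Then $q$ and all $r_a$ factor across blocks, so the moments on edges between blocks are products of matching means. Every choice is therefore a fixed point. ∎

**Proposition 3.4** (failure of existence).

*Proof.* Normalize $\mathcal L$. We first show that $\Pi$ does not preserve positive semidefiniteness (cf. [8]). Suppose that it does, and let $B=\sum_jb_jP_j$ be the spectral decomposition of $B\in\mathcal L$. Then
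$$\Pi(B^2)-B^2=\sum_j(b_jI-B)(\Pi P_j)(b_jI-B)\succeq0.$$
The left side has trace zero, so $B^2\in\mathcal L$. This contradicts the hypothesis.

Choose $A\succeq0$ with $\Pi A\not\succeq0$. For small $t>0$, take a centered prior with precision $t^2I$ and centered Gaussian sites with precisions $(1-t^2)I$ and $tA$.

At a fixed point, $r_1$ lies in the family, so $r_1=q$ and $\lambda_1=(0,(1-t^2)I)$. Hence $c_2=(0,I)$, and the precision $K$ of $q$ solves $\Pi K^{-1}=\Pi(I+tA)^{-1}$. Moments determine $q$, so the inverse function theorem gives $K=I+t\Pi A+O(t^2)$. The first cavity then has precision $t\Pi A+O(t^2)$, which is not positive definite. ∎

### A.2 Doubly closed families

**Lemma 4.1** (variance inequality).

*Proof.* A change of variables reduces to $C=I$. By Proposition 2.1 and convergence of fourth moments, we may assume that $X$ has density $e^{-V}$ with $V$ smooth and $\nabla^2V\succeq I$. By continuity, we may assume that $A$ is invertible.

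For $u\in C_c^\infty$, put
$$w=(A^\top A)^{-1}\nabla u,\qquad g=\nabla V^\top w-\operatorname{div}w,\qquad G=A\,(Dw)\,A^{-1}=A^{-\top}(\nabla^2u)A^{-1}.$$
The matrix $G$ is symmetric. Integration by parts gives
$$\mathbb Eg^2=\mathbb E[w^\top(\nabla^2V)w]+\mathbb E\operatorname{tr}\big((Dw)^2\big)\ge\mathbb E|w|^2+\mathbb E|G|^2.$$

Let $\psi(x)=x^\top(b+Ax)$. Integrating by parts and applying Proposition 2.2 to $Aw$,
$$\mathbb E[\psi g]=\mathbb E[w^\top(b+AX)]+\mathbb E[X^\top Aw]=\mathbb E[w^\top(b+AX)]+\mathbb E\operatorname{tr}(GA\tau).$$
Since $\tau^2\preceq\tau$, we have $\mathbb E|A\tau|^2\le\operatorname{tr}(A\,\mathbb E\tau\,A^\top)=\mathbb E|AX|^2$. Since $X$ is centered, $\mathbb E|b+AX|^2=|b|^2+\mathbb E|AX|^2$. Cauchy–Schwarz now gives
$$(\mathbb E[\psi g])^2\le\big(|b|^2+2\,\mathbb E|AX|^2\big)\,\mathbb Eg^2.$$
By Proposition 2.3, we may let $g$ tend to $\psi-\mathbb E\psi$ in $L^2$. ∎

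**Proposition 4.2** (convexity of the free energy).

*Proof.* Fix a site, write $f=f_a^\alpha$, and let $\Omega_a$ be the interior of $\{f>0\}$. For $q=\mathcal N(m,\Sigma)$, $c=(h,C)$ and $b=h-Cm$, the expression maximized in $S_a$ is
$$\Phi(q,c)=-\tfrac12\operatorname{tr}(C\Sigma)-\log\int f(m+y)\,e^{b^\top y-y^\top Cy/2}\,dy.$$
To keep the maximizer proper, define for $\varepsilon\in[0,1]$
$$S_a^\varepsilon(q)=\sup_{c\text{ proper}}\big\{\Phi(q,c)+\tfrac\varepsilon2\log\det C\big\}.$$

*Step 1: the maximizer.* If $m\notin\Omega_a$, there is $u\ne0$ with $u^\top(x-m)\le0$ on $\{f>0\}$. Taking $b=tu$ with $t\to\infty$ shows that $S_a^\varepsilon(q)=\infty$.

If $m\in\Omega_a$, then $f$ is bounded below by a positive constant on a ball around $m$, of radius $\rho$ with $\rho^2I\preceq\Sigma/2$. Restrict the integral to the part of this ball where $b^\top y\ge\rho|b|/2$. This gives
$$\Phi(q,c)\le\text{const}-\tfrac\rho2|b|-\tfrac14\operatorname{tr}(C\Sigma), \tag{4}$$
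locally uniformly in $q$.

Thus $S_a^\varepsilon$ is finite for $m\in\Omega_a$. It is convex in moment coordinates, hence continuous there. For $\varepsilon>0$, (4) and strict concavity give a unique maximizer $c$, which is the gradient of $S_a^\varepsilon$ in those coordinates. These maximizers stay bounded as $\varepsilon\to0$, so $\limsup S_a^\varepsilon\le S_a$. Testing with a fixed $c$ gives the reverse bound, so $S_a^\varepsilon\to S_a$ pointwise.

At the maximizer, $r\propto fe_c$ satisfies
$$\mathbb E_rx=m,\qquad \Pi\operatorname{Cov}_rx=\Sigma-\varepsilon C^{-1}. \tag{5}$$

*Step 2: the second derivative.* Take $\varepsilon>0$ and a path (3) with means in $\Omega_a$. Fix a point of the path, and translate time and space so that it has $t=0$ and $m=0$. Put $\delta=\dot m$ and $A=\frac12\dot\Sigma\Sigma^{-1}$. Then
$$\dot\Sigma=2\Sigma A^\top,\qquad \ddot\Sigma=\dot\Sigma\Sigma^{-1}\dot\Sigma=4A\Sigma A^\top.$$

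Move the maximizer along the line $c_t$ with $\dot h=C\delta$ and $\dot C=-(CA+A^\top C)$. By Proposition 3.1, both $\dot C$ and $A^\top CA$ lie in $\mathcal L$. The function $\varphi(t)=\Phi(q_t,c_t)+\frac\varepsilon2\log\det C_t$ touches $S_a^\varepsilon(q_t)$ from below at $0$, and
$$\begin{aligned}\varphi''(0)={}&2\dot h^\top\delta-\delta^\top C\delta-\operatorname{tr}(\dot C\dot\Sigma)-\tfrac12\operatorname{tr}(C\ddot\Sigma)\\&-\operatorname{Var}_r\big(\dot h^\top x-\tfrac12x^\top\dot Cx\big)-\tfrac\varepsilon2\operatorname{tr}\big((C^{-1}\dot C)^2\big)\\={}&\delta^\top C\delta+2\operatorname{tr}(A^\top CA\Sigma)-\operatorname{Var}_r\big(x^\top C(\delta+Ax)\big)-\tfrac\varepsilon2|\tilde A+\tilde A^\top|^2,\end{aligned}$$
where $\tilde A=C^{1/2}AC^{-1/2}$. By Lemma 4.1, (5), and $A^\top CA\in\mathcal L$, the variance is at most
$$\delta^\top C\delta+2\operatorname{tr}(A^\top CA\Sigma)-2\varepsilon|\tilde A|^2.$$
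Since $|\tilde A+\tilde A^\top|^2\le4|\tilde A|^2$, we obtain $\varphi''(0)\ge0$.

*Step 3: conclusion.* A continuous function with such a lower support at every interior point is convex. Otherwise, subtracting an affine function and adding a small positive multiple of $t^2$ would produce an interior maximum, at which the modified support has positive second derivative.

So $S_a^\varepsilon$ is convex along the path, and so is its limit $S_a$. The entropy terms in (2) are affine in $t$. The remaining term is $-\mathbb E_q\log q_{\theta_0}$. If $P$ is the prior precision, its second derivative is $\delta^\top P\delta+\frac12\operatorname{tr}(P\dot\Sigma\Sigma^{-1}\dot\Sigma)$, which is positive on a nonconstant path. ∎

**Proposition 4.3** (existence and uniqueness).

*Proof.* Normalize $\mathcal L$.

*Uniqueness.* At a fixed point, moment matching says that $c_a$ attains the supremum defining $S_a(q)$. Freezing each $c_a$ in (2) gives a smooth function that touches $\mathcal F_\alpha$ from below at $q$. Its gradient in moment coordinates is
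$$\theta-\theta_0+\frac1\alpha\sum_a(c_a-\theta)=0. \tag{6}$$
Hence $\mathcal F_\alpha$ has nonnegative initial slope along every path (3) from $q$. By Proposition 4.2, $q$ is its unique minimizer. Strict concavity of $\Phi(q,\cdot)$ then determines each $c_a$, and so each $\lambda_a$.

*Existence.* For $\varepsilon\in(0,1]$, let $\mathcal F^\varepsilon$ be (2) with $S_a^\varepsilon$ in place of $S_a$. It is lower semicontinuous. By log-concavity, $f_a^\alpha(x)\le\exp(\beta_a+v_a^\top x)$ for some $\beta_a,v_a$. Choosing $C=\Sigma^{-1}$ and $b=-v_a$ gives
$$S_a^\varepsilon(q)+H(q)\ge-\beta_a-v_a^\top m-\tfrac\varepsilon2\log\det\Sigma. \tag{7}$$
Together with the KL term, this confines each sublevel set of $\mathcal F^\varepsilon$ to a compact subset of $\mathbb R^d\times\mathcal L_{++}$ that does not depend on $\varepsilon$. By (4), $\inf\mathcal F^\varepsilon$ is bounded above uniformly in $\varepsilon$. So minimizers $q^\varepsilon$ exist and converge to some $q$ along a sequence $\varepsilon\to0$.

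By (7), each $S_a^\varepsilon(q^\varepsilon)$ is bounded above. Testing with fixed $c$ shows that $S_a(q)<\infty$, so the mean of $q$ lies in every $\Omega_a$. By (4), the maximizers $c_a^\varepsilon$ at $q^\varepsilon$ are bounded, and we may assume that they converge.

It remains to show that their limits are proper. Stationarity at $q^\varepsilon$ gives (6). Writing $K=\Sigma^{-1}$ and $T_a=(K-C_a)/\alpha$ at $q^\varepsilon$, this says that $K=P+\sum_aT_a$. From (5), $\operatorname{Cov}_{r_a}x\preceq C_a^{-1}$ and the positivity of $\Pi$, we get $\Sigma\preceq(1+\varepsilon)C_a^{-1}$. Hence $\alpha T_a\succeq-\varepsilon K$, and
$$C_a=(1-\alpha)K+\alpha P+\alpha\sum_{a'\ne a}T_{a'}\succeq\alpha P-n\varepsilon K.$$
The limiting cavities are therefore proper. Passing to the limit in (5) and (6) gives a fixed point. ∎

**Corollary 4.4** (monotonicity of the evidence).

*Proof.* For $q=q_\theta$, substituting $c=\theta-\alpha\lambda$ gives
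$$\frac{S_a(q)+H(q)}\alpha=\sup_{\lambda:\ \theta-\alpha\lambda\text{ proper}}\Big\{-\mathbb E_q\log e_\lambda-\frac1\alpha\log\mathbb E_q(f_a/e_\lambda)^\alpha\Big\}.$$
As $\alpha$ increases, the feasible set shrinks and the objective does not increase, by the power mean inequality. By Jensen's inequality, the objective is at most $-\mathbb E_q\log f_a$. Both claims follow by minimizing (2) over $q$. ∎

### A.3 Families that are not doubly closed

**Lemma 5.1** (a witness yields several fixed points).

*Proof. Step 1: a path of models.* Let $X_{a,s}=\sqrt sX_a+\sqrt{1-s}Z$, with $Z$ an independent standard normal vector, and call its density $p_{a,s}$. These vectors satisfy (W2) by Proposition 2.1. By continuity, (W3) holds at some $s_0<1$.

Add a small positive multiple of $I$ to each $D_a$, preserving (W1). For $s\in[0,s_0]$, define a model with a centered prior of precision $P$ by
$$P=I-\frac1\alpha\sum_aD_a,\qquad f_{a,s}(x)^\alpha=p_{a,s}(x)\,e^{x^\top(I-D_a)x/2}.$$
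Its sites are smooth, even and strongly log-concave.

For small $B\in\mathcal L$, let $\Lambda_{a,s}(B)=\log\mathbb E\exp(\frac12X_{a,s}^\top BX_{a,s})$, and define $\Lambda_0$ in the same way from $Z$. The vectors have uniformly sub-Gaussian tails. So these functions are smooth and strictly convex near $0$, with derivatives continuous in $s$.

Take Legendre transforms with respect to the pairing $\frac12\operatorname{tr}(BM)$. The point dual to $B=0$ is $M=I$. By the inverse function theorem and compactness of $[0,s_0]$, there is a closed ball $U\subset\mathcal L$ around $I$ on which
$$F_s=\Lambda_0^*+\frac1\alpha\sum_a(\Lambda_{a,s}^*-\Lambda_0^*)$$
is smooth, with derivatives continuous in $s$.

Let $M$ be a critical point of $F_s$, with dual points $B_0$ and $B_a$. Then $B_0+\frac1\alpha\sum_a(B_a-B_0)=0$. Set $K=I-B_0$ and $C_a=I-D_a-B_a$, which are positive definite if $U$ is small. The critical point equation becomes $K=P+\frac1\alpha\sum_a(K-C_a)$. The Gaussian $\mathcal N(0,K^{-1})$ and all the $r_a$ are centered, with projected second moment $M$. Thus distinct critical points give fixed points with distinct Gaussians.

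For every $s$, the point $I$ is critical and $F_s(I)=0$. It is a local minimum of $F_0=\Lambda_0^*$. The second derivative of $\Lambda_{a,s}^*$ at $I$ in direction $\Delta$ is $J(X_{a,s})$, and $J(Z)=\frac12|\Delta|^2$. By (W3), $I$ is not a local minimum of $F_{s_0}$.

*Step 2: continuation.* Suppose that $I$ is the only critical point in $U$ for every $s$. Let $\rho$ be the radius of $U$. There is $\eta>0$ such that $|\nabla F_s|\ge\eta$ on the shell $\rho/2\le|M-I|\le\rho$, for all $s$. Choose a concentric closed ball $U'$ of radius less than $\rho/2$ on which $F_s<\eta\rho/2$ for all $s$.

We claim that if $I$ is a local minimum of $F_s$, then $F_s>0$ on $U'\setminus\{I\}$. A descending gradient flow started in $U'$ either remains in the interior of $U$ and converges to $I$, or crosses the shell. In the second case it reaches a negative value of $F_s$ in the interior of $U$. Converging to $I$ and reaching a negative value are mutually exclusive. Both are open conditions on the starting point, the first because a local minimum that is an isolated critical point is asymptotically stable. Since $U'$ is connected, all these flows converge to $I$, which proves the claim.

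Consider the set of $s$ for which $I$ is a local minimum. It is closed, because $F_s\ge0$ on $U'$ is a closed condition. It is open, because $F_s>0$ on $\partial U'$ is an open condition that forces an interior minimizer, which must be $I$. The set contains $0$ but not $s_0$, a contradiction. ∎

**Lemma 5.2** (weak Gaussian sites).

*Proof.* For large $\ell$, let $Y=\frac\alpha\ell(A-\Pi A)$. Add $\ell$ copies of $X\sim\mathcal N(0,I-Y)$, each with $D=\frac\alpha\ell\Pi A$. Condition (W1) holds by assumption. Condition (W2) holds because $\Pi Y=0$ and $(I-Y)^{-1}\succeq I+Y\succeq I-D$. Moreover,
$$\tfrac14\operatorname{Var}(X^\top BX)=\tfrac12|B|^2-\operatorname{tr}(YB^2)+O(\ell^{-2})|B|^2.$$
Hence $J(X)=\frac12|\Delta|^2+\operatorname{tr}(Y\Delta^2)+O(\ell^{-2})$. The new vectors change $\mathcal H$ by $\operatorname{tr}((A-\Pi A)\Delta^2)+O(1/\ell)$, which gives (W3). ∎

**Lemma 5.3** (first source of instability).

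*Proof.* Suppose $\mathcal L$ is stable. In any normalized copy, take $A'\succeq0$ with $\Pi A'=I$. Applying Lemma 5.2 to the empty collection and $tA'$, and letting $t\uparrow1$, shows that
$$\operatorname{tr}(A'\Delta^2)\ge\tfrac12|\Delta|^2\quad\text{for all }\Delta\text{ in that copy}. \tag{8}$$
If $A'\succ0$, applying (8) to $(A'-\eta I)/(1-\eta)$ for small $\eta>0$ makes the inequality strict for $\Delta\ne0$.

Consider $\Psi_{A'}(K)=\operatorname{tr}(A'K^{-1})+\log\det K$ on $\mathcal L_{++}$. The point $I$ is critical exactly when $\Pi A'=I$, and the second derivative there is $2\operatorname{tr}(A'\Delta^2)-|\Delta|^2$. Any critical point can be moved to $I$ by passing to a copy. So for every $A'\succ0$, all critical points of $\Psi_{A'}$ are nondegenerate local minima.

The sublevel sets of this function are compact. The basins of its critical points under gradient flow therefore partition the connected set $\mathcal L_{++}$ into open sets. Hence it has one critical point, the global minimizer.

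Apply this to $A'=(1-\eta)A+\eta I$ and let $\eta\downarrow0$. We find that $I$ minimizes $\Psi_A$. But $A$ vanishes on $\ker R$ for some singular $R\succeq0$ in $\mathcal L$, so $\Psi_A(R+\varepsilon I)\to-\infty$ as $\varepsilon\downarrow0$. This is a contradiction. ∎

**Lemma 5.4** (second source of instability).

*Proof.* Let $\kappa=\alpha/4$. Let the scalar $\xi$ have density proportional to $\exp(-\frac12(1-\kappa)\xi^2-\beta|\xi|)$, with $\beta>0$ chosen so that $\mathbb E\xi^2=1$. Put $v=(1-\kappa)\xi^2+\beta|\xi|$.

Integration by parts gives $\mathbb Ev=1$ and $\operatorname{Cov}(g(\xi),v)=\mathbb E[\xi g'(\xi)]$ for $g(\xi)=\xi^2$ and $g(\xi)=|\xi|$. Thus $\operatorname{Cov}(\xi^2,v)=2$ and $\operatorname{Var}v=2-\kappa$. Since $v$ is not affine in $\xi^2$, Cauchy–Schwarz is strict. With $\sigma=\operatorname{Var}(\xi^2)$, it gives
$$2-4/\sigma>\kappa. \tag{9}$$

Take $c,s>0$ with $c^2+s^2=1$, and let $U_\pm=cW\pm sN$. Extend the columns of $U_\pm$ to an orthonormal basis. Let $X_\pm$ have independent coordinates in this basis, the first $k$ distributed as $\xi$ and the others standard normal.

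Then $\operatorname{Cov}X_\pm=I$, and $X_\pm$ is $(I-\kappa U_\pm U_\pm^\top)$-log-concave. So (W2) holds with
$$D_\pm=\kappa\big(c^2E\pm cs\,\Delta+s^2(I-E)\big)\succeq\kappa U_\pm U_\pm^\top,\qquad D_\pm\in\mathcal L.$$

In the same basis, $\Delta_{ii}=\pm2cs$ for $i\le k$, and
$$\tfrac14\operatorname{Var}(X_\pm^\top BX_\pm)=\tfrac12|B|^2+\tfrac14(\sigma-2)\sum_{i\le k}B_{ii}^2.$$
Also $\frac12|\Delta|^2=k$. Enlarging the supremum in $J$ to all symmetric $B$ and maximizing entry by entry gives
$$J(X_\pm)\le k-kc^2s^2(2-4/\sigma).$$

Apply Lemma 5.2 with $tA$, where $0<t<1-2\kappa s^2/\alpha$. Its first condition holds because
$$D_++D_-+\alpha t(I-E)=2\kappa c^2E+(2\kappa s^2+\alpha t)(I-E)\prec\alpha I.$$
Since $\Delta^2=E+NN^\top$, we have $\operatorname{tr}((A-\Pi A)\Delta^2)=-k$. The expression in its second condition is therefore at most
$$k\Big(1-t-\frac{2c^2s^2}\alpha(2-4/\sigma)\Big).$$
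As $t$ increases to its upper limit, this tends to $\frac{2ks^2}\alpha\big(\kappa-c^2(2-4/\sigma)\big)$. By (9), the limit is negative for small $s>0$. ∎

**Lemma 5.5** (passing to limits).

*Proof.* Every copy of $\mathcal L_0$ is also a limit of copies of $\mathcal L$, so assume $I\in\mathcal L_0$. The approximating spaces contain matrices tending to $I$. Renormalizing by these matrices gives normalized copies $\mathcal L_j\to\mathcal L_0$, with projections $\Pi_j$.

(1) Suppose $\mathcal L_0$ has a witness. Choose $\eta>0$ such that $\sum_a(D_a+2\eta I)\prec\alpha I$. In $\mathcal L_j$, use the direction $\Pi_j\Delta$, the matrices $\Pi_jD_a+2\eta I$, and the vectors $g_{a,j}X_a$, where $g_{a,j}\to I$ is chosen so that
$$\operatorname{Cov}(g_{a,j}X_a)=\operatorname{Cov}X_a+I-\Pi_j\operatorname{Cov}X_a.$$
The margin $2\eta I$ ensures (W1) and (W2) for large $j$. Since $X_a$ has a density, $B\mapsto\operatorname{Var}(X_a^\top BX_a)$ is positive definite on all symmetric matrices. The values of $J$ therefore converge, and (W3) also persists.

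(2) Let $R\in\mathcal L_0$ be nonzero, singular and positive semidefinite. The matrices $R_j=\Pi_jR-\lambda_{\min}(\Pi_jR)I$ converge to $R$ and, for large $j$, define kernels of $\mathcal L_j$. These kernels have dimension at least $k$, so $\dim\ker R\ge k$.

If equality holds, then $\ker R_j$ has dimension $k$ for large $j$ and converges to $\ker R$. The order is the rank of a restriction map, and rank cannot increase in a limit. ∎

**Proposition 5.6** (stable spaces are doubly closed).

*Proof.* We use induction on $d$. Normalize $\mathcal L$. The case $\dim\mathcal L=1$, which includes $d=1$, is immediate. Assume $\dim\mathcal L\ge2$. We describe a kernel by a matrix $W$ whose columns are an orthonormal basis of it.

*Step 1: rescaling at an extremal kernel.* We prove two facts for every extremal kernel $W$.

- **(A)** For $B\in\mathcal L$, the matrix $W^\top BW$ is a multiple of $I_k$. If it is zero, then $N=BW$ has rank $0$ or $k$, and $NN^\top\in\mathcal L$.
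- **(B)** Write matrices in blocks along the kernel and its orthogonal complement. If $\mathcal L$ contains each of the two diagonal blocks of each of its elements, then $\mathcal L$ is doubly closed.

Choose orthonormal coordinates in which $W$ spans the last $k$ coordinates. It is the kernel of some $R=R_1\oplus0\in\mathcal L$ with $R_1\succ0$. With $B$ ranging over $\mathcal L$, let
$$\mathcal M=\{B_{11}:B_{12}=0,\ B_{22}=0\},\qquad\mathcal V=\{B_{12}:B_{22}=0\},\qquad\mathcal S=\{B_{22}\}.$$
For $g_t=I\oplus tI_k$, the copies $g_t\mathcal Lg_t$ converge as $t\to\infty$ to
$$\mathcal L_0=\left\{\begin{pmatrix}M&N\\N^\top&S\end{pmatrix}:M\in\mathcal M,\ N\in\mathcal V,\ S\in\mathcal S\right\}.$$
To see this, lift bases of $\mathcal M,\mathcal V,\mathcal S$ to a basis of $\mathcal L$, and divide the transformed elements by $1,t,t^2$ respectively. The limit contains $R_1\oplus I_k\succ0$, so it is stable by Lemma 5.5.

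The space $\mathcal M$ is also stable. Indeed, a witness for a copy of $\mathcal M$ extends to the corresponding copy of $\mathcal L_0$: append an independent standard normal vector $y$ to each random vector $x$, and pad $D_a$ and $\Delta$ with zeros. The terms $x^\top Mx$, $x^\top Ny$ and $y^\top Sy$ are uncorrelated, so $J$ is unchanged. By induction, $\mathcal M$ is doubly closed.

We now establish four properties of $\mathcal L_0$. Below, $K\in\mathcal M_{++}$ and $N\in\mathcal V$ are arbitrary.

(i) *$\mathcal S=\mathbb RI_k$.* Otherwise $\mathcal S$ contains a nonzero singular $S\succeq0$. Then $R_1\oplus S$ has a kernel of dimension less than $k$, contrary to Lemma 5.5.

(ii) *$N^\top K^{-1}N$ is a multiple of $I_k$.* Let $\lambda$ be its largest eigenvalue. The element of $\mathcal L_0$ with blocks $(K,N,\lambda I_k)$ is positive semidefinite, and its nullity is the multiplicity of $\lambda$. By Lemma 5.5, this multiplicity is $k$. In particular, a nonzero $N$ has rank $k$.

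(iii) *$\mathcal MK^{-1}N\subseteq\mathcal V$.* The kernel in (ii) is spanned by the columns of $\binom{-K^{-1}N}{I_k}$. In this basis, the restriction of the element with blocks $(M,N',\gamma I_k)$ is
$$\binom{N'-MK^{-1}N}{\gamma I_k-N'^\top K^{-1}N}.$$
The order of this kernel is therefore at least $1+\dim(\mathcal V+\mathcal MK^{-1}N)$. By Lemma 5.5 it is at most $\nu$, which is the order of $W$ and equals $1+\dim\mathcal V$. The inclusion follows.

(iv) *$NN^\top\in\mathcal M$.* Let $N\ne0$. Suppose first that no nonzero positive semidefinite element of $\mathcal M$ has its range inside $\operatorname{ran}N$. Let $Q$ be the projection onto $(\operatorname{ran}N)^\perp$ in the first block. By compactness, $\operatorname{tr}(QK)\ge\eta\operatorname{tr}K$ on $\mathcal M_{++}$ for some $\eta>0$. So $\operatorname{tr}(QK)-\log\det K$ has a minimizer $K$, at which
$$\operatorname{tr}(QM)=\operatorname{tr}(K^{-1}M)\quad\text{for all }M\in\mathcal M. \tag{10}$$

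Pass to the copy of $\mathcal L_0$ given by $K^{-1/2}\oplus I_k$. There, $A=(K^{1/2}QK^{1/2})\oplus0$ satisfies $\Pi A=I\oplus0$ by (10). It vanishes on the second block and on the range of $K^{-1/2}N$. By (ii), a multiple of $K^{-1/2}N$ has orthonormal columns. Lemma 5.4 now contradicts the stability of $\mathcal L_0$.

Hence some nonzero $M\succeq0$ in $\mathcal M$ has its range inside $\operatorname{ran}N$. Change coordinates in the first block so that $I\in\mathcal M$, which does not affect the claim. Since $\mathcal M$ is doubly closed, it contains the projection $Q'$ onto $\operatorname{ran}M$. This range is the kernel of $(I-Q')\oplus I_k\in\mathcal L_0$, so it has dimension at least $k$ and equals $\operatorname{ran}N$. By (ii), $NN^\top$ is a multiple of $Q'$. This proves (iv).

Properties (i), (ii) and (iv) give (A). In coordinates with $I\in\mathcal M$, the square of the element with blocks $(M,N,\gamma I_k)$ has blocks
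$$\big(M^2+NN^\top,\ \ MN+\gamma N,\ \ N^\top N+\gamma^2I_k\big).$$
It lies in $\mathcal L_0$ by (ii)–(iv), so $\mathcal L_0$ is doubly closed. Under the hypothesis of (B) we have $\mathcal L=\mathcal L_0$, which proves (B).

It remains to find an extremal kernel to which (B) applies. Return to the original coordinates and fix one extremal kernel $W$, the null space of $R$. From now on we regard $\mathcal V$ as the space of $d\times k$ matrices
$$\mathcal V=\{BW:B\in\mathcal L,\ W^\top BW=0\},\qquad\dim\mathcal V=\nu-1.$$

*Step 2: the case $\mathcal V=0$.* By (A), subtracting a multiple of $I$ from any $B\in\mathcal L$ gives a matrix that annihilates $W$. So every element of $\mathcal L$ is block diagonal, with a scalar second block. If $E=WW^\top$ lies in $\mathcal L$, then (B) applies.

Otherwise, no nonzero element of $\mathcal L$ has its range inside $\operatorname{ran}W$. The argument for (10) gives $K\in\mathcal L_{++}$ with $\operatorname{tr}((I-E)B)=\operatorname{tr}(K^{-1}B)$ for all $B\in\mathcal L$. In the copy $K^{-1/2}\mathcal LK^{-1/2}$, the matrix $A=K^{1/2}(I-E)K^{1/2}$ satisfies $\Pi A=I$. Since $K$ is block diagonal, $W$ is still a kernel and $AW=0$. Lemma 5.3 contradicts stability.

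*Step 3: the case $\mathcal V\ne0$.* Fix a nonzero $N=BW\in\mathcal V$. By (A), $NN^\top\in\mathcal L$ has rank $k$. Scale $B$ so that the largest eigenvalue of $NN^\top$ is $1$. The kernel of $I-NN^\top$ has dimension at least $k$. Hence $Q=NN^\top$ is an orthogonal projection, and $N$ is a kernel of dimension $k$. We show that (B) applies to this kernel.

Let
$$\mathcal T=\{Y\in\mathcal L:(I-Q)Y(I-Q)=0\}.$$
We claim that $\dim\mathcal T\ge\nu$. Let $R^+$ be the pseudoinverse of $R$, and define the linear map $\Gamma(N')=N^\top R^+N'$ on $\mathcal V$. The matrix $\Gamma(N)$ is invertible, because $R^+$ is positive definite on $(\operatorname{ran}W)^\perp$. We bound the rank and the nullity of the map $Y\mapsto YW$ on $\mathcal T$.

For the rank, take $N'=B'W\in\mathcal V$. For small $t$, the lowest eigenvalue of $R+tB'$ has multiplicity at most $k$ by continuity, and at least $k$ by the minimality of $k$. Its eigenspace therefore has a smooth orthonormal basis $W_t$, which we choose with $W_0=W$ and $W^\top\dot W=0$. Dots denote derivatives at $t=0$. Differentiating the eigenvalue equation gives $\dot W=-R^+N'$. By lower semicontinuity of rank, each $W_t$ is an extremal kernel.

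By (A), $W_t^\top BW_t=\gamma_tI_k$ for a scalar $\gamma_t$, and $N_t=(B-\gamma_tI)W_t$ satisfies
$$N_tN_t^\top\in\mathcal L,\qquad N_t^\top W_t=0,\qquad N_0=N.$$
Differentiating the first relation shows that $Y=\dot NN^\top+N\dot N^\top\in\mathcal T$. Differentiating the second gives $\dot N^\top W=\Gamma(N')$, so $YW=N\,\Gamma(N')$. Thus the map $Y\mapsto YW$ has rank at least $\operatorname{rank}\Gamma$.

For the nullity, polarization of (A) shows that for $\gamma\in\mathbb R$ and $N'\in\ker\Gamma$, the matrix
$$Y=\gamma NN^\top+NN'^\top+N'N^\top$$
lies in $\mathcal T$. It satisfies $YW=0$. If $Y=0$, multiplying on the right by $R^+N$ gives $(\gamma N+N')\Gamma(N)=0$, so $N'=-\gamma N$. Applying $\Gamma$ forces $\gamma=0$ and $N'=0$. The nullity is therefore at least $1+\dim\ker\Gamma$.

Adding the two bounds gives $\dim\mathcal T\ge1+\dim\mathcal V=\nu$, as claimed.

Restriction to $\operatorname{ran}N$ is injective on $\mathcal T$, since $YQ=0$ implies $Y=(I-Q)Y(I-Q)=0$. On the other hand, the kernel $N$ has order at most $\nu$. So $N$ is extremal, and every $B'\in\mathcal L$ agrees on $\operatorname{ran}N$ with some $Y\in\mathcal T$. It follows that
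$$(I-Q)B'(I-Q)=B'-Y\in\mathcal L.$$
By (A) applied to $N$, the other diagonal block $QB'Q$ is a multiple of $Q\in\mathcal L$. Hence (B) applies, and $\mathcal L$ is doubly closed. ∎
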